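# Isotonize-then-Smooth Quantile Regression: Sharp Rates under Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the estimator obtained by kernel smoothing an isotonic quantile regression. Near an interior point, the slope of the quantile function, the conditional error density at zero and the design density are assumed to be bounded away from zero and infinity and to be Hölder with exponents $\alpha$, $\beta>0$ and $\gamma$. The design points are assumed to be as evenly spread as an i.i.d. sample. For bandwidths from $n^{-1/3+\varepsilon}$ up to a constant, the estimator is asymptotically normal about the smoothed quantile function, with an additional bias of order at most $n^{-(1+\rho)/3}$, where $\rho=\min\{\alpha+\beta,\alpha+\gamma,\beta+\gamma,3\beta\}$. This order is attained when the exponents are positive and $\rho\le1/2$, and for $\rho>1/2$ the bias is negligible. In particular, for a twice continuously differentiable quantile function and a uniform design, the rate $n^{-2/5}$ asked about by Abrevaya (2005) is guaranteed if and only if $\beta\ge1/15$, and the rate $n^{-1/2}$ for interior weighted averages if and only if $\beta\ge1/6$. The weighted bootstrap is consistent whenever the bias bound is negligible.

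*AMS (2000) subject classification.* 62G08, 62G09, 62G20.
*Keywords and phrases.* Isotonic quantile regression, kernel smoothing, heteroscedasticity, cube-root asymptotics, bootstrap.

## 1 Introduction

Fix $\lambda\in(0,1)$, and suppose that independent responses are observed at design points $x_1<\dots<x_n$ in $[0,1]$ according to

$$y_i=f(x_i)+\epsilon_i,\qquad Q_\lambda(\epsilon_i|x_i)=0. \tag{1}$$

Here $Q_\lambda$ denotes the $\lambda$-quantile, $f$ is nondecreasing, and the cdf $G(\cdot|x)$ of the error may vary with $x$. The isotonic quantile regression estimator $\hat f$ (Casady and Cryer (1976)) is taken to be the smallest nondecreasing minimizer of

$$\sum_{i=1}^n\{y_i-m(x_i)\}\{\lambda-1(y_i\le m(x_i))\}, \tag{2}$$

extended to be constant on each $(x_{i-1},x_i]$. It converges at rate $n^{-1/3}$ to a non-normal limit; see Wright (1984), Wang and Huang (2002) and, for heteroscedastic errors, Abrevaya (2005). The last paper also proposes smoothing $\hat f$. With a kernel $K$ and a bandwidth $b$, the *isotonize-then-smooth estimator* at a point $x_0$ is

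$$\hat f^{IS}(x_0)\equiv\int K_b(x)\hat f(x)\,dx,\qquad K_b(x)\equiv b^{-1}K\{(x_0-x)/b\}. \tag{3}$$

(Abrevaya writes a sum over the design points, which for $x_i=i/n$ differs from (3) by $O_p(1/(nb))$.) He leaves open whether smoothing improves the rate to $n^{-2/5}$.

For the conditional mean, that improvement was analysed by Mammen (1991). Groeneboom and Jongbloed (2023) derive the normal limit for homoscedastic errors and a continuously differentiable design density, and Durot and Lopuhaä (2018) survey related results. With $b$ fixed, (3) is a plug-in estimator of a linear functional, as studied in other monotone models by Huang and Wellner (1995) and Söhl (2015).

The standard argument for such results replaces a weight function, which involves the nuisance functions, by a version that is constant on the steps of the estimator. Its remainder is therefore governed by the roughest nuisance function. Existing bias bounds concern least squares. Banerjee, Durot and Sen (2019) assume a twice differentiable variance function and a differentiable design density, while Dai et al. (2020) relate the pointwise bias to the smoothness of the signal.

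This paper answers Abrevaya's question and determines how much smoothness the answer requires. Three functions matter: the slope $f'$, the design density $h$, and the error density at zero $g$. Their roughness does not accumulate in the way the standard argument suggests. An irregular design is harmless on its own, even if $h$ is only measurable, and so is an irregular slope. Any two of the three functions together produce a second-order bias. Heteroscedasticity is the only one of the three that produces a bias by itself, and it does so only at third order. To my knowledge, neither the limiting distribution of (3) nor this third-order effect has been obtained before.

Section 2 states the limit theorem and its converse. Section 3 turns to bootstrap inference. All proofs are in the Appendix.

## 2 Results

Let $\mathcal N\subset(0,1)$ be a compact interval with $x_0$ in its interior.

ASSUMPTION 1. (Boundedness) On $\mathcal N$, $f$ is absolutely continuous, and there is a function $g$ such that $|G(e|x)-\lambda-g(x)e|\le Ce^2$ for all $e$. The functions $f'$ and $g$, and a probability density $h$ on $[0,1]$, are bounded away from zero and infinity on $\mathcal N$.

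ASSUMPTION 2. (Smoothness) On $\mathcal N$, the functions $f'$, $g$ and $h$ are Hölder with exponents $\alpha\in[0,1]$, $\beta\in(0,1]$ and $\gamma\in[0,1]$. Exponent zero means only bounded and measurable.

ASSUMPTION 3. (Design) For $w=1$ and $w=g$, and all intervals $I\subset\mathcal N$,

$$\Big|\frac1n\sum_{x_i\in I}w(x_i)-\int_Iwh\Big|\le C\Big\{\Big(\frac{|I|\log n}{n}\Big)^{1/2}+\frac{\log n}{n}\Big\}.$$

ASSUMPTION 4. (Kernel and bandwidth) $K$ is Lipschitz, vanishes outside $[-1,1]$ and integrates to one. Either

(i) $b$ is fixed and $[x_0-b,x_0+b]$ is interior to $\mathcal N$; or

(ii) $b\to0$, $b\ge n^{-1/3+\varepsilon}$ for some $\varepsilon>0$, and $x_0$ is a Lebesgue point of $h$.

Assumption 3 controls the design on a finer scale than the condition in Abrevaya (2005). It holds for $x_i=i/n$ if $\beta\ge1/2$, and so under his smoothness conditions. By Bernstein's inequality it also holds almost surely, for all large $n$ and any $\beta$, when the design is an ordered i.i.d. sample from $h$. In that case the results below hold both conditionally on the design and unconditionally.

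Define

$$\rho\equiv\min\{\alpha+\beta,\ \alpha+\gamma,\ \beta+\gamma,\ 3\beta\},\qquad v_n^2\equiv\frac{\lambda(1-\lambda)}{n}\int\frac{K_b^2}{g^2h}\asymp\frac1{nb}.$$

**THEOREM 2.1** *Let Assumptions 1–4 hold. There are constants $B_n=O(n^{-(1+\rho)/3})$ such that*

$$v_n^{-1}\Big(\hat f^{IS}(x_0)-\int K_bf-B_n\Big)\xrightarrow{d}N(0,1). \tag{4}$$

For example, let $f$ be twice continuously differentiable, $K$ symmetric and $b=cn^{-1/5}$. If $\min\{\beta+\gamma,3\beta\}>1/5$, then

$$n^{2/5}\{\hat f^{IS}(x_0)-f(x_0)\}\xrightarrow{d}N\Big(\frac{c^2f''(x_0)}2\int s^2K(s)\,ds,\ \frac{\lambda(1-\lambda)\int K^2}{c\,g(x_0)^2h(x_0)}\Big).$$

If $b$ is fixed and $\rho>1/2$, the weighted average $\int K_bf$ is estimated at rate $n^{-1/2}$ with no asymptotic bias. The limiting variance is that of the efficient influence function $K_b(x)\{\lambda-1(\epsilon\le0)\}/\{g(x)h(x)\}$, although the estimator uses no estimate of $g$ or $h$.

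When $\rho>1/2$, $B_n=o(v_n)$ for every bandwidth. In the remaining range the exponent cannot be improved.

**THEOREM 2.2** *Let $\alpha,\beta,\gamma\in(0,1]$ with $\rho\le1/2$, and fix $\lambda$, $\mathcal N$ and $K$. There is a model satisfying Assumptions 1–3, not depending on $n$, with normal errors and i.i.d. design, that has the following property. For every bandwidth sequence allowed by Assumption 4, (4) holds with constants satisfying $|B_n|\ge cn^{-(1+\rho)/3}$ for infinitely many $n$, where $c>0$. If $\rho=\beta+\gamma$ or $\rho=3\beta$, one can take $f(x)=x$. If $\rho=3\beta$, one can also take $h=1$.*

Table 1 lists the resulting critical values of $\beta$ for twice continuously differentiable $f$ and symmetric $K$. At or above the tabulated value, the stated rate is attained. Below it, there is a model in which no bandwidth allowed by Assumption 4 attains the rate. (For the column $\gamma=0$, apply Theorem 2.2 with a small positive $\gamma$.)

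Table 1. Critical Hölder Exponent of the Error Density $g$

| Target and rate | $\gamma=0$ | $\gamma=\beta$ | $\gamma=1$, or uniform design |
|---|---|---|---|
| $f(x_0)$ at rate $n^{-2/5}$ | 1/5 | 1/10 | 1/15 |
| $\int K_bf$ at rate $n^{-1/2}$ | 1/2 | 1/4 | 1/6 |

Theorem 2.1 rests on three cancellations in the local Brownian approximation to $\hat f$. Stationarity of Brownian increments makes the design term vanish exactly. The slope term is a total derivative, so it averages out. Time reversal makes the first two orders of the heteroscedasticity term average out as well. The last mechanism resembles the one behind the Hurst index barrier $1/6$ for symmetric stochastic integrals (Gradinaru et al. (2005)).

The main work in Theorem 2.2 is to show that the third order does not also cancel. This is done by computing its low-frequency coefficient exactly.

## 3 The Bootstrap

Resampling the observations does not reproduce the limiting distribution of cube-root estimators such as $\hat f(x_0)$; see Abrevaya (2005) and Sen, Banerjee and Woodroofe (2010). After smoothing, the weighted bootstrap needs no correction.

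Let $M_1,\dots,M_n$ be i.i.d. nonnegative weights, independent of the data, with mean one, variance one and a finite exponential moment. Poisson and exponential weights both qualify. Let $\hat f^{IS*}$ be computed from (2) and (3) with the $i$th term of (2) multiplied by $M_i$, and let $P^*$ denote probability given the data.

**THEOREM 3.1** *Let Assumptions 1–4 hold, and suppose that $n^{-(1+\rho)/3}=o(v_n)$. Then, with $\Phi$ the standard normal cdf,*

$$\sup_s\big|P^*\{\hat f^{IS*}(x_0)-\hat f^{IS}(x_0)\le v_ns\}-\Phi(s)\big|\xrightarrow{p}0.$$

Under these conditions, percentile intervals for $\int K_bf$ have asymptotically exact coverage, and none of $f'$, $g$ and $h$ has to be estimated. If $f$ is twice continuously differentiable, $K$ is symmetric, $b=o(n^{-1/5})$ and $\rho\ge1/5$, the intervals are also asymptotically exact for $f(x_0)$.

## Appendix

Write $\delta=n^{-1/3}$ and $L=\log n$. The positive constants $c$ and $C$ may change from line to line. An event is *negligible* if its probability is $O(n^{-A})$ for every $A$. By Assumption 4,

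$$\delta^2L^C/b+\delta^{5/3}L^C=o(v_n). \tag{5}$$

**Brownian motion with drift.** Let $W$ be two-sided Brownian motion. Let $\mathcal F$ be the set of absolutely continuous $F$ with $F(0)=0$, $F'$ locally square integrable and $F(s)\ge cs^2-C$, for fixed $c$ and $C$. Put

$$T=T_F=\arg\min(W+F),\qquad \mathcal M(F)=E\min(W+F).$$

Part (ii) below is in the spirit of Durot (2002). Part (iv) uses a translation argument that Pimentel (2014) applies to parabolic drift.

**LEMMA A.1** *The following hold uniformly over $F\in\mathcal F$.*

*(i) $P\{\min_{|s|\ge k}(W+F)\le0\}\le Ce^{-ck^3}$.*

*(ii) On an interval of length $\ell\ge1$, the set of points where $W+F$ is within $\eta$ of its minimum over the interval has expected diameter at most $C\ell\eta^{2/3}$. In particular, $T$ is almost surely unique.*

*(iii) If $|\chi(s)|\le e^{|s|}$, then $E\chi(T_F)$ has derivatives of all orders in $F$. The $j$th derivative in directions $\phi_1,\dots,\phi_j$ is*

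$$\int\kappa_j(F;s)\prod_{i\le j}\phi_i'(s_i)\,ds,\qquad\text{where}\quad\int\kappa_j^2\,e^{\sum|s_i|}\,ds\le C_j. \tag{6}$$

*The same is true of $\mathcal M(F)$ and, uniformly in $y\ge0$, of $P(y+W+F>0\text{ on }[0,\infty))$.*

*(iv) If $F'$ is continuous and $|F'(s)|\le C(1+|s|)$, then $EF'(T)=0$.*

*Proof.* Part (i) follows from the reflection principle on dyadic intervals.

For (ii), take a grid of mesh $v$. If the diameter exceeds $2v$, there is a cell such that the minima to its left and to its right differ by at most $\eta$. Given the increments of $W$ outside that cell, this difference is normal with variance $v$. Hence the diameter exceeds $2v$ with probability at most $C\ell\eta v^{-3/2}$. Now integrate over $v\ge\eta^{2/3}$.

For (iii), write the functional of the path as $\sum_kZ_k(W+F)$, where $Z_k$ is the change in its value when the time range grows from $[-k+1,k-1]$ to $[-k,k]$. By (i), $EZ_k(W+F)^2\le Ce^{-ck^3}$. By the Cameron–Martin formula, the $j$th derivative of $EZ_k(W+F)$ is represented by $j!$ times the $j$th Wiener chaos kernel of $Z_k(W+F)$. This function is supported on $[-k,k]^j$ and has squared norm at most $j!\,EZ_k(W+F)^2$. All the differentiated series therefore converge uniformly, which gives (6).

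For (iv), the envelope theorem and (i) show that the derivative of $\mathcal M$ in a direction $\phi$ is $E\phi(T)$. Since $W$ has stationary increments and mean zero, $E\min_s\{W(s)+F(s+v)\}$ does not depend on $v$. Differentiate at $v=0$. ∎

By (iii), the chain rule and Taylor's formula apply along smooth families in $\mathcal F$ for which the parameter derivatives of $F'$ and $\chi$ grow polynomially. Derivatives in directions that leave $\mathcal F$, such as $s^3$, are defined by (6).

**Reduction to the Brownian problem.** The original estimator ($M_i=1$) and its bootstrap version are treated together. Put

$$\psi_i(a)=M_i\{\lambda-1(y_i\le a)\},\qquad\xi_i=\psi_i(f(x_i)),\qquad\sigma^2=\lambda(1-\lambda)EM_1^2.$$

For $x_i\in\mathcal N$ and $d=f(x_i)-a$, Assumption 1 gives

$$E\psi_i(a)=g(x_i)d+O(d^2),\quad \mathrm{Var}\,\psi_i(a)=\sigma^2+O(|d|),\quad\mathrm{Var}\{\psi_i(a)-\xi_i\}=O(|d|). \tag{7}$$

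Let $J_a$ be the largest minimizer of $S_a(j)=\sum_{i\le j}\psi_i(a)$. Let $U(a)=x_{J_a}$, with $U(a)=0$ if $J_a=0$. Writing (2) as an integral over levels gives the usual switching relation: for almost every $a$, $\hat f(x_i)\le a$ if and only if $i\le J_a$.

Define $\tilde J_a$ and $\tilde U(a)$ in the same way from the summands $\xi_i+g(x_i)\{f(x_i)-a\}$, using only the design points in $\mathcal N$. They correspond to the isotonic least squares fit $\tilde f$ to the data $f(x_i)+\xi_i/g(x_i)$ with weights $g(x_i)$.

Let $\mathcal A$ be the image under $f$ of $\{|x-x_0|\le(1+c)b\}$, with $c$ small. For $a\in\mathcal A$, put $x(a)=f^{-1}(a)$ and $j_a=\#\{i:x_i\le x(a)\}$.

The mean of $\psi_i(a)$ is nonnegative for $i>j_a$ and nonpositive for $i\le j_a$. On $\mathcal N$ its absolute value is at least $c|x_i-x(a)|$. Hence $E\{S_a(j)-S_a(j_a)\}\ge c(j-j_a)^2/n$ whenever $|j-j_a|\ge n^{2/3}$. Bernstein's maximal inequality on dyadic blocks yields

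$$P\{S_a(j)\le S_a(j_a)\text{ for some }|j-j_a|>kn^{2/3}\}\le Ce^{-ck^3}, \tag{8}$$

and the same bound holds for the least squares sums. Thus $E\{U(a)-x(a)\}^2=O(\delta^2)$. By monotonicity in $a$, off a negligible event both $U(a)$ and $\tilde U(a)$ lie within $CL\delta$ of $x(a)$ for all $a\in\mathcal A$.

For bounded $\phi$ supported in $[x_0-b,x_0+b]$, Fubini's theorem now shows that, off a negligible event,

$$\int\phi(\hat f-f)=\Delta(\phi)\equiv-\int_{\mathcal A}\int_{x(a)}^{U(a)}\phi(x)\,dx\,da. \tag{9}$$

Define $\tilde\Delta$ likewise from $\tilde U$.

Next change the time scale to $t=\sigma^2\int_{x_0}^xh$, with inverse $x=X(t)$, and put

$$u=f'\circ X,\qquad r=\sigma^{-2}g\circ X,\qquad z=X'=1/(\sigma^2h\circ X).$$

Extend these functions to $\mathbb R$ by constants. Since $X$ is bi-Lipschitz, they are Hölder with exponents $\alpha$, $\beta$ and $\gamma$. For any three functions bounded between positive constants, define

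$$\mathcal E(u,r,z)=E\int_0^{T_F}z(s)\,ds,\qquad\text{where }F'(s)=r(s)\int_0^suz. \tag{10}$$

Write $u_t(s)=u(t+\delta s)$, and similarly $r_t$ and $z_t$.

**LEMMA A.2** *Uniformly in $a\in\mathcal A$, with $X(t)=x(a)$,*

$$EU(a)-x(a)=\delta\,\mathcal E(u_t,r_t,z_t)+O(\delta^{5/3}L^C),\qquad E\{U(a)-\tilde U(a)\}^2=O(\delta^{7/3}L^C).$$

*Proof.* By (8), it is enough to consider $|j-j_a|\le Ln^{2/3}$. Let $s_j$ be $\delta^2\,\mathrm{Var}\{S_a(j)-S_a(j_a)\}$, given the sign of $j-j_a$. Let $F$ be the drift in (10) for $(u_t,r_t,z_t)$. On this window the error in Assumption 3 is $O(\delta^2L)$. Hence (7) and summation by parts give

$$x_j-x(a)=\delta\int_0^{s_j}z_t+O(\delta^2L^2),\qquad\delta E\{S_a(j)-S_a(j_a)\}=F(s_j)+O(\delta L^3).$$

We use the following consequence of Sakhanenko (1984). Consider at most $n$ independent centred variables with uniformly bounded exponential moments and variances bounded away from zero. Their partial sums can be coupled with a Brownian motion, evaluated at the cumulative variances, so that the maximal discrepancy $D$ satisfies $Ee^{cD}\le C\sqrt n$.

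Applying this on each side of $j_a$ gives, off a negligible event,

$$\delta\{S_a(j)-S_a(j_a)\}=W(s_j)+F(s_j)+O(\delta L^3).$$

The $s_j$ have spacing $O(\delta^2)$ and span an interval of length $O(L)$ that contains $[-cL,cL]$. So, off a negligible event, this interval contains $T$, and $s_{J_a}$ minimizes $W+F$ on it to within $O(\delta L^3)$. Lemma A.1(ii) gives the first claim.

By (7) and Bernstein's inequality, the scaled least squares sums differ from $\delta\{S_a(j)-S_a(j_a)\}$ on the window by $O(\delta^{1/2}L^C)$, off a negligible event. Thus $s_{\tilde J_a}$ is a minimizer to that accuracy. The expected distance between $s_{J_a}$ and $s_{\tilde J_a}$ is then $O(\delta^{1/3}L^C)$, and the distance itself is $O(L)$. This gives the second claim. ∎

Replacing $K_b(x)$ by $K_b(x(a))$ in (9) changes the expectation by $O(\delta^2/b)$. Since $da=uz\,dt$, Lemma A.2 and (5) give

$$E\Delta(K_b)=-\delta\int K_b(X(t))\,u(t)z(t)\,\mathcal E(u_t,r_t,z_t)\,dt+o(v_n). \tag{11}$$

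The next lemma is used to bound this integral. Its proof is the dyadic refinement familiar from Young (1936). Let $\pi$ range over a compact rectangle. Say that $N(t,\pi)$ is *of type $p$* if

$$|N(t,\pi)|\le C\delta^p,\qquad\Big|\int_IN(t,\pi)\,dt\Big|\le C\delta|I|^p\quad\text{for all intervals with }|I|\ge\delta,$$

and its first derivatives in $\pi$ satisfy the same bounds.

**LEMMA A.3** *If $N$ is of type $p\ge0$ and $\pi(t)$ is Hölder with exponent $p'\ge0$, then*

$$\int K_b(X(t))N(t,\pi(t))\,dt=O(\delta^{p+p'}+\delta L/b).$$

*Proof.* Cover the support by an interval of length $2^m\delta\asymp b$. Let $\Sigma_k$ be the integral obtained by freezing $K_b(X(t))$ and $\pi(t)$ at the left endpoint of each dyadic subinterval of length $\ell=2^k\delta$. Then $\Sigma_0$ differs from the original integral by $O(\delta^p(\delta^{p'}+\delta/b))$, and $\Sigma_m=O(\delta/b)$. There are $O(b/\ell)$ subintervals at stage $k$, and $|K_b|\le C/b$, so

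$$|\Sigma_{k+1}-\Sigma_k|\le C\delta\ell^{p-1}(\ell^{p'}+\ell/b).$$

Sum over $k$. ∎

**Proof of Theorem 2.1.** Steps 1 and 2 establish normality about the mean. Steps 3–5 bound the mean.

*Step 1: variance bounds.* Let $\tilde U_k(a)$ be defined as $\tilde U(a)$, but with the minimization restricted to $|j-j_a|\le kn^{2/3}$, and let $\tilde U_0(a)=x(a)$. Let $Z_k(a)$ be the integral of $\phi$ from $\tilde U_{k-1}(a)$ to $\tilde U_k(a)$. By (8) and the Cauchy–Schwarz inequality,

$$EZ_k(a)^2\le Ce^{-ck^3}k\delta\int_{|x-x(a)|\le Ck\delta}\phi^2.$$

Moreover, $Z_k(a)$ and $Z_k(a')$ are independent when $|a-a'|>Ck\delta$. Therefore $\mathrm{Var}\int Z_k(a)\,da\le Ce^{-ck^3}(k\delta)^3\int\phi^2$. Summing standard deviations gives

$$\mathrm{Var}\,\tilde\Delta(\phi)\le Cn^{-1}\int\phi^2. \tag{12}$$

The same independence argument with the single window $k=L$, combined with Lemma A.2, gives

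$$\mathrm{Var}\{\Delta(K_b)-\tilde\Delta(K_b)\}=O(\delta^{10/3}L^C/b)=o(v_n^2). \tag{13}$$

*Step 2: linearization.* Let $I=(x',x'']\subset[x_0-b,x_0+b]$. Applying Assumption 3 to the inner integral in the definition of $\tilde\Delta$ shows that, off a negligible event,

$$\tilde\Delta(gh1_I)=\frac1n\sum_{x_i\in I}g(x_i)\{\tilde f(x_i)-f(x_i)\}+O(\delta^2L).$$

The residuals $\xi_i-g(x_i)\{\tilde f(x_i)-f(x_i)\}$ sum to zero on every level set of $\tilde f$, and hence on $(\tilde U(f(x')),\tilde U(f(x''))]$. This interval differs from $I$ by two intervals of length $O(L\delta)$. On these, off a negligible event, $|\tilde f-f|=O(L\delta)$ and the partial sums of the $\xi_i$ are $O(L^2/\delta)$. Consequently

$$\Big\|\tilde\Delta(gh1_I)-\frac1n\sum_{x_i\in I}\xi_i\Big\|_2=O(\delta^2L^2). \tag{14}$$

Fix $\eta>0$. There is a step function $\vartheta$ on $[-1,1]$ whose rescaled version $\vartheta_b$, defined as in (3), satisfies

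$$\limsup_n\ b\int(K_b-gh\vartheta_b)^2\le\eta^2.$$

For fixed $b$, this is the density of step functions in $L^2$. For $b\to0$, approximate $K/\{g(x_0)h(x_0)\}$ and use the Lebesgue point condition. By (5) and (12)–(14),

$$\limsup_n\ v_n^{-1}\Big\|\Delta(K_b)-E\Delta(K_b)-\frac1n\sum_i\vartheta_b(x_i)\xi_i\Big\|_2\le C\eta. \tag{15}$$

The sum in (15) satisfies Lindeberg's condition. When $M_i=1$, its variance is $v_n^2\{1+O(\eta)+o(1)\}$. Letting $\eta\to0$ gives $\{\Delta(K_b)-E\Delta(K_b)\}/v_n\to N(0,1)$ in distribution.

*Step 3: separation, and the design term.* Interpolate linearly between the constant $u(t)$ and the function $u_t$, and do the same for $r$ and $z$, using three separate parameters. We have $|u_t(s)-u(t)|\le C\delta^\alpha(1+|s|)$, with analogous bounds for $r$ and $z$. By Lemma A.1(iii), the three mixed second derivatives of $\mathcal E$ in these parameters are $O(\delta^{\alpha+\beta})$, $O(\delta^{\alpha+\gamma})$ and $O(\delta^{\beta+\gamma})$. Also $\mathcal E$ vanishes when all its arguments are constant. Hence

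$$\mathcal E(u_t,r_t,z_t)=\mathcal E(u_t,r(t),z(t))+\mathcal E(u(t),r_t,z(t))+\mathcal E(u(t),r(t),z_t)+O(\delta^\rho). \tag{16}$$

In the third term, $F'(s)$ is a constant multiple of $\int_0^sz_t$. That term is therefore exactly zero by Lemma A.1(iv).

*Step 4: the slope term.* Regard $\pi=(r,z)$ as constants, and let $F_t'(s)=rz\int_0^su_t$. For almost every $t$,

$$\delta\,\partial_tF_t(s)=F_t'(s)-rz\,u(t)s.$$

The function $t\mapsto\mathcal M(F_t)$ is Lipschitz, and the envelope theorem and Lemma A.1(iv) give

$$N(t,\pi)\equiv u(t)z\,\mathcal E(u_t,r,z)=-\frac zr\,\delta\,\partial_t\mathcal M(F_t). \tag{17}$$

By Lemma A.1(iii), $\mathcal M(F_t)$ and its $\pi$-derivatives are $\alpha$-Hölder in $t$. Since $N$ vanishes for constant $u$, both $N$ and its $\pi$-derivatives are $O(\delta^\alpha)$. So $N$ is of type $\alpha$. By Lemma A.3 with $p'=\min(\beta,\gamma)$, the first term of (16) contributes $O(\delta^\rho+\delta L/b)$ to the integral in (11).

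*Step 5: the heteroscedasticity term.* Now regard $\pi=(u,z)$ as constants, and put $D_s=r(t+\delta s)-r(t)$. Lemma A.1(iii) gives

$$uz\,\mathcal E(u,r_t,z)=\int a_1(r(t);s)D_s\,ds+\iint a_2(r(t);s,s')D_sD_{s'}\,ds\,ds'+O(\delta^{3\beta}). \tag{18}$$

As elements of a weighted $L^2$ space, the kernels $a_j$ are smooth in $(r(t),\pi)$, since their derivatives come from the higher kernels in (6). By Sobolev's inequality in these parameters, the kernels and their parameter derivatives have integrable envelopes with all moments finite. Polynomial factors in $s$ and $s'$ can thus be ignored below.

Reflecting $r_t$ about zero replaces $T$ by $-T$ in distribution. Hence

$$a_1(\cdot;-s)=-a_1(\cdot;s),\qquad a_2(\cdot;-s,-s')=-a_2(\cdot;s,s'). \tag{19}$$

Let $A(\cdot;s)$ be a primitive of $a_1(\cdot;s)$. Then

$$a_1(r(t);s)D_s=\{A(r(t+\delta s);s)-A(r(t);s)\}-\tfrac12\partial_ra_1(r(t);s)D_s^2+O(|D_s|^3).$$

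For any $\beta$-Hölder function $\Gamma$,

$$\int_{t'}^{t''}\{\Gamma(t+\delta s)-\Gamma(t)\}\,dt=\int_0^{\delta s}\{\Gamma(t''+v)-\Gamma(t'+v)\}\,dv=O(\delta|s|\,|t''-t'|^\beta).$$

The difference of the two values of $A$, integrated over $s$, is therefore of type $\beta$.

Apart from $O(\delta^{3\beta})$, what remains of (18) is an integral of terms $e(r(t))D_sD_{s'}$, including those with $s=s'$, whose coefficients $e$ are odd in $(s,s')$. So $D_sD_{s'}$ may be replaced by $(D_sD_{s'}-D_{-s}D_{-s'})/2$. With $V_v(t)=\{r(t+\delta v)-r(t)\}^2$, polarization gives

$$\begin{aligned}2(D_sD_{s'}-D_{-s}D_{-s'})={}&\{V_s(t)-V_s(t-\delta s)\}+\{V_{s'}(t)-V_{s'}(t-\delta s')\}\\&-\{V_{s'-s}(t+\delta s)-V_{s'-s}(t-\delta s')\}.\end{aligned}$$

In each of the six terms, move the argument of $e(r(\cdot))$ to the point at which $V$ is evaluated. This costs $O(\delta^{3\beta})$. Each pair then becomes a difference of two translates, $O(\delta)$ apart, of a function of size $O(\delta^{2\beta})$. Its integral over any interval is $O(\delta^{1+2\beta})$.

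The same bounds hold after differentiation in $\pi$. Thus (18) is a function of type $\beta$ plus $O(\delta^{3\beta})$. By Lemma A.3 with $p'=\min(\alpha,\gamma)$, the second term of (16) also contributes $O(\delta^\rho+\delta L/b)$.

Combining Steps 3–5 with (5) and (11) gives $E\Delta(K_b)=O(\delta^{1+\rho})+o(v_n)$. The integral in (11) does not depend on the realized design, so $B_n$ can be chosen not to depend on it either. ∎

**Proof of Theorem 3.1.** Both (15) and the bound on the mean hold for the original and the weighted estimator, with the same $\vartheta$. Both means are $o(v_n)$. Hence, off a negligible event, $\hat f^{IS*}(x_0)-\hat f^{IS}(x_0)$ equals

$$\frac1n\sum_i\vartheta_b(x_i)(M_i-1)\{\lambda-1(\epsilon_i\le0)\}$$

plus a remainder with $L^2$ norm at most $\{C\eta+o(1)\}v_n$. Given the data, the sum satisfies Lindeberg's condition and has variance $v_n^2\{1+O(\eta)+o_p(1)\}$. Apply Markov's inequality to the remainder and let $\eta\to0$. ∎

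**An exact response coefficient.** Let $m_j=ET^j$ for the drift $s^2/2$. Let $\mathcal J$ be the derivative of $ET_F^3$ at that drift in the direction $s^3$. The third-order coefficient below turns out to be proportional to $7m_4+\mathcal J$. The evaluation of $\mathcal J$ uses a linearization of Chernoff's (1964) heat equation argument and the Airy integral reductions of Janson (2013).

**LEMMA A.4** $\mathcal J=-\frac{43}{7}m_4$.

*Proof.* Let

$$Q(y,x)=P\{y+W(s)+xs+s^2/2>0\text{ for all }s\ge0\}.$$

This function vanishes at $y=0$ and solves $\mathcal LQ=0$, where $\mathcal L=\partial_x+x\partial_y+\frac12\partial_y^2$. By parabolic regularity it is smooth on $y\ge0$. Its derivatives decay faster than any power of $y$, locally uniformly in $x$, because $1-Q$ does.

Put $k(x)=Q_y(0,x)$. Groeneboom (1989) shows that $T$ has density $\frac12k(x)k(-x)$, and that

$$k(x)=e^{x^3/6}q(x),\qquad\int e^{i\zeta x}q(x)\,dx=\frac{4^{1/3}}{\mathrm{Ai}(i2^{1/3}\zeta)}. \tag{20}$$

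We first find the derivative $Q_3$ of $Q$ when its drift is perturbed in the direction $s^3$. In the event defining $Q$, replace $s$ by $s/(1+\eta s)$ and multiply by $1+\eta s$. The process $(1+\eta s)W(s/(1+\eta s))$ has the law of $W(s)+\sqrt\eta\,Zs$, where $Z$ is an independent standard normal variable. Up to an error $o(\eta)$, $Q(y,x)$ is therefore the probability that

$$y+W(s)+(x+\eta y+\sqrt\eta\,Z)s+\frac{s^2}{2(1+\eta s)}>0\quad\text{for }0\le s\le1/\eta.$$

On this range the last term is at least $s^2/4$. After the drift is extended quadratically and the event $|\sqrt\eta Z|>1$ is discarded, Lemma A.1(iii) applies. The terms of order $\eta$ give $yQ_x+\frac12Q_{xx}-\frac12Q_3=0$.

By Brownian scaling, the derivative of $Q$ in the direction $s^2$ is $\frac23(yQ_y-xQ_x)$. Its derivative in the direction $(x+s)^3-x^3=3x^2s+3xs^2+s^3$ is thus

$$\dot Q=Q_{xx}+(x^2+2y)Q_x+2xyQ_y.$$

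Direct differentiation gives $\mathcal L\dot Q=-3x^2Q_y$, $\dot Q(0,x)=0$ and

$$\dot k(x)\equiv\dot Q_y(0,x)=k''+x^2k'+2xk.$$

Write $Q^\pm=Q(y,\pm x)$ and $\dot Q^\pm=\pm\dot Q(y,\pm x)$. Comparing the minima on the two sides of $x$ gives $P(T<x)=\int_0^\infty Q^+Q^-_y\,dy$. Perturbing one side at a time shows that the derivative of this probability in the direction $s^3$ is

$$\int_0^\infty(\dot Q^+Q_y^--\dot Q^-Q_y^+)\,dy.$$

Differentiate in $x$, substitute the equations for $Q$ and $\dot Q$, and integrate by parts in $y$. The transport terms cancel, as do the two source terms $\mp3x^2\int Q_y^+Q_y^-\,dy$. Only the boundary term $\frac12\{\dot k(x)k(-x)-k(x)\dot k(-x)\}$ remains. Hence

$$\begin{aligned}\mathcal J=\int x^3\dot k(x)k(-x)\,dx&=-3\int x^2k'(x)k(-x)\,dx-5m_4+4m_4\\&=-4m_4-3\int x^2q'(x)q(-x)\,dx.\end{aligned}\tag{21}$$

Let $\Lambda=\mathrm{Ai}'/\mathrm{Ai}$, so that $\Lambda'(w)=w-\Lambda^2$ and $(1/\mathrm{Ai})''=(2\Lambda^2-w)/\mathrm{Ai}$. For a polynomial $P$ in $w$ and $\Lambda$, put

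$$[P]=\int P\,\mathrm{Ai}^{-2}\,dw\Big/\int\mathrm{Ai}^{-2}\,dw,$$

with both integrals taken along the imaginary axis. Integration by parts gives $[P']=2[\Lambda P]$. Taking $P=1$, $w\Lambda$ and $\Lambda^3$ in turn,

$$[\Lambda]=0,\qquad[w\Lambda^2]=\tfrac13[w^2],\qquad[\Lambda^4]=\tfrac15[w^2].$$

Since $\int q(x)q(-x)\,dx=2$, Parseval's formula and (20) give

$$m_4=2^{4/3}[(2\Lambda^2-w)^2]=2^{4/3}\tfrac7{15}[w^2],$$

$$\int x^2q'(x)q(-x)\,dx=-2^{4/3}[w(2\Lambda^2-w)]=2^{4/3}\tfrac13[w^2].$$

The last integral is thus $\frac57m_4$. Substitute this in (21). ∎

**Proof of Theorem 2.2.** The bias is first computed for periodic functions. Let $u$, $r$ and $z$ be smooth, positive, $2\pi$-periodic functions of $\theta$, and let $\langle\cdot\rangle$ denote the average over $\theta$. For a frequency $\nu$, put

$$\mathcal B=\big\langle u(\theta)z(\theta)\,\mathcal E\big(u(\theta+\nu\,\cdot),r(\theta+\nu\,\cdot),z(\theta+\nu\,\cdot)\big)\big\rangle.$$

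By Lemma A.1(iii), $\mathcal B$ is jointly smooth in $\nu$ and in the levels and amplitudes of the three functions.

If only $z$ varies, then $\mathcal B=0$ by Step 3. If only $u$ varies, then $\mathcal B=0$ by (17). If only $r$ varies, with amplitude $\eta$, then $\mathcal B=O(\eta^3)$. This last fact follows by expanding about the constant level and using (19), because the mean of a periodic function is translation invariant and its autocorrelation is even.

*Step 1: the mixed terms.* Expanding $EF'(T)=0$ in $\nu$ gives

$$ET=-\nu\Big\{\frac{r'}r+\frac{(uz)'}{2uz}\Big\}ET^2+O(\nu^2).$$

By scaling, $ET^2=m_2(urz)^{-4/3}+O(\nu)$. Also $\mathcal E=zET+\frac12\nu z'ET^2+O(\nu^2)$. Therefore

$$\mathcal B=-\nu m_2\Big\langle u^{-1/3}r^{-4/3}z^{2/3}\Big(\frac{r'}r+\frac{u'}{2u}\Big)\Big\rangle+O(\nu^2).$$

For $(u,r,z)=(1+\tilde u,1+\tilde r,1+\tilde z)$, the quadratic part of this average is

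$$\tfrac13\big\langle\tilde u\tilde r'+2\tilde z\tilde r'+\tilde z\tilde u'\big\rangle.$$

Let any two of the perturbations be $\eta_1\cos\theta$ and $\eta_2\sin\theta$, and let the third be zero. It follows that for some $\nu>0$,

$$\partial_{\eta_1}\partial_{\eta_2}\mathcal B\ne0\quad\text{at }\eta_1=\eta_2=0. \tag{22}$$

*Step 2: the cubic term.* Let $u=z=1$ and $\mu_j=ET^j$, so that $\mathcal B=\langle\mu_1\rangle$. The identity $EF'(T)=0$ gives

$$r\mu_1+\nu r'\mu_2+\tfrac12\nu^2r''\mu_3+\tfrac16\nu^3r'''\mu_4=O(\nu^4). \tag{23}$$

To expand the moments, embed the drift in the family

$$F(s)=\tau s^2/2+\int_0^sv\{r(\theta+\nu v)-r(\theta)\}\,dv,$$

with $\tau$ near $r(\theta)$. Scaling gives

$$\mu_3=\tfrac13\nu r'\mathcal J\tau^{-11/3}+O(\nu^2),\qquad\mu_4=m_4\tau^{-8/3}+O(\nu).$$

By the envelope theorem,

$$\partial_\tau\mathcal M=\tfrac12\mu_2,\qquad\partial_\nu\mathcal M=\tfrac13r'\mu_3+\tfrac14\nu r''\mu_4+O(\nu^2).$$

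Equate the mixed partial derivatives, integrate in $\nu$ and set $\tau=r$. This gives

$$\mu_2=m_2r^{-4/3}-\nu^2\big\{\tfrac{11}{27}\mathcal Jr'^2r^{-14/3}+\tfrac23m_4r''r^{-11/3}\big\}+O(\nu^3).$$

Insert these expansions in (23), divide by $r$ and average. The term of order $\nu$ is a total derivative and disappears. With $R=\langle r'^3r^{-17/3}\rangle$, integration by parts gives $\langle r'r''r^{-14/3}\rangle=\frac73R$ and $\langle r'''r^{-11/3}\rangle=\frac{77}9R$. By Lemma A.4,

$$\begin{aligned}\mathcal B&=\nu^3R\Big\{\Big(\frac{11}{27}-\frac7{18}\Big)\mathcal J+\Big(\frac{14}9-\frac{77}{54}\Big)m_4\Big\}+O(\nu^4)\\&=\frac{7m_4+\mathcal J}{54}\,\nu^3R+O(\nu^4)=\frac{m_4}{63}\,\nu^3R+O(\nu^4).\end{aligned}$$

For $r=1+\eta(\sin\theta+\frac12\sin2\theta)$, we have $R=\frac34\eta^3+O(\eta^4)$. Hence, for some $\nu>0$,

$$\partial_\eta^3\mathcal B\ne0\quad\text{at }\eta=0. \tag{24}$$

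*Step 3: a single model.* If $\rho=3\beta$, perturb only $r$, using the profile and frequency in (24). Otherwise $\rho<3\beta$ is the sum of two exponents. In that case perturb the two corresponding functions as in (22), choosing $r$ and $z$ if $\rho=\beta+\gamma$.

Give a function with exponent $p$ the amplitude $\delta^p$. By (22), (24) and the facts about a single varying function noted at the start of the proof,

$$\mathcal B=\{C_*+o(1)\}\delta^\rho, \tag{25}$$

uniformly over constant levels of $(u,r,z)$ near $(1,1,1)$. Here $C_*$ is continuous in these levels and nonzero at $(1,1,1)$.

Now replace each perturbed function, with exponent $p$ and profile $\varphi$, by

$$1+\sum_{k\ge1}\delta_k^p\,\varphi(\nu t/\delta_k),\qquad\delta_k=n_k^{-1/3}.$$

Let $n_k$ grow so quickly that the first $k-1$ terms have Lipschitz constant at most $\log n_k$ and the terms after the $k$th sum to at most $1/n_k$ in absolute value. Since $0<p<1$, this lacunary series is $p$-Hölder. It is uniformly close to one if $n_1$ is large.

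At $n=n_k$, treating the earlier terms as locally constant and dropping the later ones changes $\mathcal E$ by $O(\delta L)$, by Lemma A.1(iii). Averaging over periods of length $2\pi\delta/\nu$ and using (25), the integral in (11) becomes

$$\delta^\rho\int K_b(X(t))\{C_*(t)+o(1)\}\,dt+O(\delta L+\delta/b),$$

where $C_*(t)$ is evaluated at the levels given by the earlier terms. Also $\int K_b(X)z\,dt=1$ and $\int|K_b(X)|\,dt\le C$. For $n_1$ large, the integral multiplying $\delta^\rho$ is therefore bounded away from zero, whatever the bandwidth. By (5) and (11), (4) holds with $|B_n|\ge c\delta^{1+\rho}$ along $n=n_k$.

It remains to realize these functions in model (1). Multiply $z$ by $\sigma^{-2}$ and $r$ by $\sigma^2$. This leaves the drift in (10) unchanged and multiplies $\mathcal B$ by a positive constant. Put $X(t)=x_0+\int_0^tz$, and define on $\mathcal N$

$$f'=u\circ X^{-1},\qquad g=\sigma^2r\circ X^{-1},\qquad h=1/(\sigma^2z\circ X^{-1}).$$

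Since $h$ is close to one, it extends to a probability density on $[0,1]$. Extend $f$ monotonically and $g$ positively. Draw the design from $h$, and let $\epsilon$ given $x$ be normal with $\lambda$-quantile zero and density $g(x)$ at zero. Then Assumptions 1–3 hold. If $u$ was not perturbed one can take $f(x)=x$, and if $z$ was not perturbed one can take $h=1$. ∎
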